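# Limits of Boundary Stabilization for Nonlinear Mixed-Autonomy Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered control of traffic with human-driven vehicles (HV) and autonomous vehicles (AV) has been analyzed on the linearization of a two-class Aw–Rascle–Zhang model. We prove two obstructions to extending this analysis to the nonlinear model, at equilibria where HV are faster than AV. First, an arbitrarily short AV platoon whose speed offset meets an explicit capacity condition forces an $L^2$ deviation independent of its length. This holds for every boundary input and every renormalized weak solution with nonnegative, uniformly bounded speeds. At a benchmark equilibrium, an offset of $15\theta$ km/h suffices, where $\theta\le0.6$ is the AV share of the occupied area. Second, smooth perturbations of arbitrarily small amplitude can reach a fixed size before any boundary signal arrives, if and only if the two power-law fundamental diagrams are not parallel straight lines. For the benchmark, such perturbations can stop vehicles. Both constructions use very short spatial scales.

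## I. Introduction

Boundary control of freeway congestion is commonly designed on the Aw–Rascle–Zhang (ARZ) model [1], [2]. Backstepping stabilizes its linearization for one vehicle class [3] and for two classes [4]. Zhang and Yu [5] applied the two-class model to HV and AV, and reported $L^2$ exponential stability of the linearization under an event-triggered controller. The designs for random AV spacing [6] and for performance-barrier triggering [7] also use linearized models.

General nonlinear results need stronger smallness. Backstepping gives local stability in $H^2$ [8], and dissipative boundary conditions stabilize $2\times2$ conservation laws with small total variation [9]. An event-triggered input sends a jump into the road at each update, so $H^2$ is unavailable. It is therefore natural to ask whether the estimate of [5], or at least a bound on the amplitude, holds for nonlinear perturbations that are small in $L^2$ or in the sup norm. For one class, the Riemann invariants do bound the amplitude [1].

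Existing negative results do not answer this question. The obstructions in [10], [11] concern exact controllability rather than stability. For conservation laws, small total variation gives sup-norm stability [12]. Without that restriction, resonance can amplify small solutions of certain $3\times3$ systems by arbitrarily large factors [13], and specially constructed systems show unbounded growth or blow-up [14]–[16]. The work [13] is the closest to our second result. Here the system is a given traffic model, arbitrarily small data produce a prescribed finite deviation, and the parameters for which growth occurs are determined exactly.

This paper makes two contributions.

1. We give a lower bound on the $L^2$ deviation caused by one short platoon that restricts overtaking (Theorem 3). It covers renormalized weak solutions with speeds in a fixed interval $[0,\bar v]$ and uses no boundary condition. At the benchmark occupancy, the required amplitude tends to zero with the AV share (Proposition 11).
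2. We decide sup-norm stability of smooth solutions away from the boundaries, for all power-law fundamental diagrams and all equilibria with distinct positive class speeds (Theorem 9). Stability holds exactly for parallel straight lines. If the pressure exponents differ, as in [5], arbitrarily small data come arbitrarily close to every positive density pair that is connected to the equilibrium without closing the speed gap.

Several ingredients come from earlier work. Overtaking capacity is the basis of moving-bottleneck models [17], and the sensitivity of the ARZ model near vacuum was noted in [1]. Our thin platoons are related to the stratified solutions of [18]. The role of Lie brackets in wave interactions is classical [14]. The invariants in the stable case are of the kind known from chromatography [19].

Section II recalls the model and describes its contact waves. Section III proves the $L^2$ lower bound, and Section IV proves the sup-norm classification. Section V evaluates both results for the benchmark, and Section VI lists what remains open.

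## II. Mixed-Autonomy Traffic PDE Model

### A. Nonlinear model

Class $i\in\{\mathrm h,\mathrm a\}$ has density $\rho_i$, speed $v_i$, relaxation time $\tau_i$ and impact area $a_i$. The impact area grows with the car-following gap. On a road of width $W$, set $r_i=a_i\rho_i/W$. The area occupancy is $\phi=r_{\rm h}+r_{\rm a}$, and the fundamental diagrams are
$$
V_{e,i}(\phi)=V_i-p_i(\phi),\qquad p_i(\phi)=c_i\phi^{\gamma_i},\qquad c_i=V_i/\overline{AO}_i^{\,\gamma_i}. \tag{1}
$$
All parameters are positive. In terms of the speed offsets $w_i=v_i-V_{e,i}(\phi)$, the model of [4], [5] is
$$
\partial_t r_i+\partial_x(r_iv_i)=0,\qquad \partial_t w_i+v_i\partial_xw_i=-w_i/\tau_i . \tag{2}
$$
In [5], both densities and the total flow are held at equilibrium at $x=0$, and the input $U(t)$ is added to the total flow at $x=L$.

Write $u=(r,w)\in\mathbb R^2\times\mathbb R^2$ and $\Delta=V_{e,\rm h}-V_{e,\rm a}$. Throughout, $u^\star=(r^\star,0)$ is an equilibrium with
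$$
r_{\rm h}^\star,r_{\rm a}^\star>0,\qquad v_{\rm a}^\star>0,\qquad D^\star:=v_{\rm h}^\star-v_{\rm a}^\star>0 .
$$
The case $D^\star<0$ follows by exchanging the classes.

The characteristic speeds are $v_{\rm h}$, $v_{\rm a}$ and the two roots of
$$
\sum_i\frac{r_ip_i'(\phi)}{v_i-\lambda}=1. \tag{3}
$$
On $\Omega=\{u:r_{\rm h},r_{\rm a}>0,\ v_{\rm h}>v_{\rm a}\}$, the left side increases from $0$ to $+\infty$ for $\lambda<v_{\rm a}$, and from $-\infty$ to $+\infty$ for $v_{\rm a}<\lambda<v_{\rm h}$. Hence $\lambda_4<v_{\rm a}<\lambda_3<v_{\rm h}$, and (2) is strictly hyperbolic on $\Omega$.

A *regular solution* is a $C^\infty$ solution on $\mathbb R\times[0,T]$ that takes values in $\Omega$ and equals $u^\star$ for large $|x|$. We use the following standard facts [20].

- Smooth data of this type have a unique local regular solution. The support of $u-u^\star$ spreads no faster than the largest absolute characteristic speed at $u^\star$.
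- The solution continues as long as it stays in a compact subset of $\Omega$ with bounded first derivatives.
- Existence on $[0,T]$ persists under small changes of the coefficients $1/\tau_i\ge0$, and the solution depends continuously on them in the sup norm.

### B. Contact waves

The *homogeneous system* is (2) without the relaxation terms. For a class $i$, let $j$ denote the other class and define
$$
G_i(u)=\big(v_i,\ r_j(v_j-v_i),\ w_j\big). \tag{4}
$$
The pair $(G_i,w_i)$ is a global chart on $\Omega$. Indeed, $v_i$ and $w_i$ determine $\phi$, and then $v_j$, $r_j$ and $r_i$ follow in turn. Let $Y_i=\partial/\partial w_i$ in this chart. Its flow $\Phi^i_s$ fixes $G_i$ and adds $s$ to $w_i$.

Substitution shows that every profile $u(x-v_it)$ with constant $G_i$ solves the homogeneous system. So $Y_i$ is a right eigenvector for the speed $v_i$, and $dw_i$ is the corresponding left eigenvector. The coefficient matrix is therefore block diagonal in the chart.

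Label the vehicles of class $i$ by $m$, where $m_x=r_i$, $m_t=-r_iv_i$ and $m(\xi,0)=0$ for a chosen point $\xi$. With $g=G_i(u)$, the homogeneous system becomes
$$
w_i=\omega(m),\qquad N(g,\omega(m))\,g_t+g_m=0. \tag{5}
$$
The smooth $3\times3$ matrix $N$ has distinct nonzero eigenvalues $\nu_n=1/(r_i(\lambda-v_i))$, where $\lambda$ runs over the three other characteristic speeds. Conversely, (5) implies $(1/r_i)_t=(v_i)_m$, and positions are recovered from
$$
x(m,t)=\xi+\int_0^m\frac{dm'}{r_i(m',0)}+\int_0^tv_i(m,t')\,dt'. \tag{6}
$$

We fix $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi(0)=1$.

## III. Limit of $L^2$ Stabilization

### A. Weak solutions and overtaking capacity

**Definition 1.** A *renormalized weak solution with speed bound $\bar v$* is a bounded measurable function $u$ on $[0,L]\times[0,T]$ with $r_i\ge0$, and with $0\le v_i\le\bar v$ wherever $r_i>0$, such that for every continuous $\beta$,
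$$
\partial_t\big[r_i\beta(w_ie^{t/\tau_i})\big]+\partial_x\big[r_iv_i\beta(w_ie^{t/\tau_i})\big]=0 \tag{7}
$$
in the weak sense on $(0,L)\times[0,T)$, with the given initial data.

The choices $\beta=1$ and $\beta(z)=z$ give the conservation form of (2). For piecewise $C^1$ solutions these two imply all the others, because $r_i(v_i-s)[w_i]=0$ across a jump of speed $s$. No entropy condition or boundary condition is imposed.

Consider an AV with offset $b$ and speed $v\in[0,V_{\rm a}+b]$. The occupancy at its position solves $V_{e,\rm a}(\phi)+b=v$. Since $r_{\rm h}\le\phi$, the flux of zero-offset HV past it is at most
$$
C_b(v)=\phi\,\max\{V_{e,\rm h}(\phi)-v,\,0\},\qquad \phi=\Big(\frac{V_{\rm a}+b-v}{c_{\rm a}}\Big)^{1/\gamma_{\rm a}}. \tag{8}
$$
At equilibrium, the overtaking flux is $r_{\rm h}^\star D^\star$.

**Definition 2.** An offset $b>0$ is *blocking* if there is $\kappa\in\mathbb R$ such that
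$$
C_b(v)<r_{\rm h}^\star D^\star+\kappa(v-v_{\rm a}^\star)\qquad\text{for all }v\in[0,V_{\rm a}+b]. \tag{9}
$$

Blocking offsets always exist: if $b\ge\max_{[0,\overline{AO}_{\rm h}]}\Delta$, then $C_b=0$ and $\kappa=0$ works. Section V gives much smaller ones.

### B. Lower bound for all boundary inputs

Consider the smooth initial data
$$
r(x,0)=r^\star,\qquad w_{\rm h}(x,0)=0,\qquad w_{\rm a}(x,0)=b\,\chi\Big(\frac{x-L/2}{\ell}\Big). \tag{10}
$$
Their distance from $u^\star$ is $b$ in the sup norm and at most $b\sqrt{2\ell}$ in $L^2$.

**Theorem 3.** *Let $b$ be blocking and let $\bar v>0$. There are $T,\delta_0,\ell_0>0$ such that, for $0<\ell\le\ell_0$, every renormalized weak solution on $[0,L]\times[0,T]$ with speed bound $\bar v$ and data (10) satisfies*
$$
\operatorname*{ess\,sup}_{0\le t\le T}\|r(\cdot,t)-r^\star\|_{L^2(0,L)}\ge\delta_0 . \tag{11}
$$

*Proof.* By compactness, there are $\eta\in(0,b)$ and $c_0>0$ such that
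$$
C_{b'}(v)+c_0\le r_{\rm h}^\star D^\star+\kappa(v-v_{\rm a}^\star) \tag{12}
$$
for $b'\in[b-\eta,b]$ and $v\in[0,V_{\rm a}+b']$. Choose $0<T\le L/(8\bar v)$ with $(b-\eta/2)e^{-T/\tau_{\rm a}}\ge b-\eta$. Let $\ell\le L/16$ and $I=[L/4,3L/4]$. We work on $I\times[0,T]$. Constants $C$ do not depend on $\ell$ or on the solution.

We first locate the platoon. For $\beta\ge0$, the density in (7) moves with speed in $[0,\bar v]$. At almost every time $t$, its mass in $[x_1,x_2]\subset I$ is thus at most its initial mass in $[x_1-\bar vt,x_2]$. Taking $\beta=|\cdot|$ and $\beta=\operatorname{dist}(\cdot,[0,b])$ gives, almost everywhere,
$$
r_{\rm h}w_{\rm h}=0,\qquad 0\le w_{\rm a}e^{t/\tau_{\rm a}}\le b\ \text{ where }r_{\rm a}>0,\qquad \int_Ir_{\rm a}|w_{\rm a}|\,dx\le C\ell. \tag{13}
$$
Since speeds are nonnegative, (13) also gives $\phi\le C$.

Now take $\beta(z)=\max\{z-b+\eta/2,0\}$. On $I$, the density $r_{\rm a}\beta(w_{\rm a}e^{t/\tau_{\rm a}})$ is supported in $[L/2-\ell,\,L/2+\ell+\bar vT]$, which lies in the interior of $I$. Its mass is therefore a positive constant. Dividing by this mass gives a bounded function $\sigma\ge0$ with
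$$
\sigma_t+(\sigma v_{\rm a})_x=0,\qquad \int_I\sigma\,dx=1,\qquad w_{\rm a}\in[b-\eta,b]\ \text{ where }\sigma>0. \tag{14}
$$

Next we count vehicles. By conservation, there are Lipschitz functions $E_i$ with
$$
\partial_xE_i=r_i-r_i^\star,\qquad \partial_tE_i=-(r_iv_i-r_i^\star v_i^\star),\qquad E_i(\cdot,0)=0 .
$$
Put $\delta=\operatorname{ess\,sup}_{t\le T}\|r(\cdot,t)-r^\star\|_{L^1(I)}$. The oscillation of $E_i(\cdot,t)$ over $I$ is at most $\delta$. Moreover,
$$
|r_iv_i-r_i^\star v_i^\star|\le r_i|w_i|+C|r-r^\star|,
$$
so (13) bounds the mean of $E_i(\cdot,t)$ by $C(\delta+\ell)$. Hence
$$
|E_i|\le C(\delta+\ell). \tag{15}
$$

Direct calculation gives
$$
\begin{aligned}
(\partial_t+v_{\rm a}\partial_x)E_{\rm a}&=-r_{\rm a}^\star(v_{\rm a}-v_{\rm a}^\star),\\
(\partial_t+v_{\rm a}\partial_x)E_{\rm h}&=r_{\rm h}^\star D^\star-r_{\rm h}(v_{\rm h}-v_{\rm a})-r_{\rm h}^\star(v_{\rm a}-v_{\rm a}^\star).
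\end{aligned}
$$
Set $E=E_{\rm h}-(\kappa+r_{\rm h}^\star)E_{\rm a}/r_{\rm a}^\star$. Where $\sigma>0$, (13) gives $r_{\rm h}(v_{\rm h}-v_{\rm a})\le C_{w_{\rm a}}(v_{\rm a})$. By (12) and (14), we then have
$$
(\partial_t+v_{\rm a}\partial_x)E=r_{\rm h}^\star D^\star+\kappa(v_{\rm a}-v_{\rm a}^\star)-r_{\rm h}(v_{\rm h}-v_{\rm a})\ge c_0 .
$$
Testing (14) with the Lipschitz function $E$ yields $\frac{d}{dt}\int_I\sigma E\,dx\ge c_0$. With (15), this gives $c_0T\le C(\delta+\ell)$. Taking $\ell_0$ small and applying the Cauchy–Schwarz inequality proves (11). ∎

Letting $\ell\to0$ shows that, in this solution class, no boundary controller achieves
$$
\|u(\cdot,t)-u^\star\|_{L^2}\le M\|u(\cdot,0)-u^\star\|_{L^2}
$$
for all smooth, $L^2$-small data of amplitude at most $b$. This includes controllers that act continuously at both ends. We do not assert that a weak solution exists for (10). If none exists for a given controller, that controller fails to stabilize these data in this class as well.

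## IV. Limit of Sup-Norm Stabilization

We now consider arbitrarily small amplitudes. The construction follows one HV and one AV and surrounds them with nested platoons, each much thinner than the previous one. Before the two vehicles meet, the offsets around each of them add up and remain small. At the meeting point, the flows $\Phi^{\rm h}$ and $\Phi^{\rm a}$ are composed in order of decreasing width. These flows need not commute, so their effects can accumulate.

Subsections A and B concern the homogeneous system. Relaxation is restored in Subsection C.

### A. Insertion of a thin platoon

We identify states with their coordinates $(g,w_i)$.

**Lemma 4.** *For each compact $K\subset\Omega$ there is $s_K>0$ with the following property. Let $(\bar g,\bar\omega)$ represent a regular solution of (5) on $[0,T]$, with $\bar g(\cdot,0)$ constant near $m=0$. Suppose that $|s|\le s_K$ and*
$$
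(\bar g(0,t),\ \bar\omega(0)+\vartheta s)\in\operatorname{int}K\qquad(0\le t\le T,\ 0\le\vartheta\le1).
$$
*Then, for small $\ell$, the solution of (5) with*
$$
g(\cdot,0)=\bar g(\cdot,0),\qquad \omega(m)=\bar\omega(m)+s\chi(m/\ell)
$$
*is regular on $[0,T]$, and $\|g-\bar g\|_\infty\le C\sqrt\ell$ with $C$ independent of $\ell$.*

The bound $s_K$ does not depend on the derivatives of the background solution. This is what allows the lemma to be iterated.

*Proof.* Put $e=g-\bar g$ and $e_k=\partial_t^ke$. Let $\mathbf 1_\ell$ be the indicator of $[-\ell,\ell]$. Choose $\delta>0$ and a compact $K'\subset\Omega$ containing the range of the background, such that for small $\ell$ and $|e|\le\delta$, the state $(g,\omega)$ lies in $K'$, and lies in $K$ when $|m|\le\ell$.

We work on an initial time interval on which $|e_0|+|e_1|\le\delta$. Constants $C$ may depend on the background, but not on $\ell$ or on this interval. Both $g_t$ and $g_m=-Ng_t$ are bounded by $C$.

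Write $N=N(g,\omega)$ and $\bar N=N(\bar g,\bar\omega)$. For $k=0,1,2$,
$$
N\partial_te_k+\partial_me_k=F_k, \tag{16}
$$
where
$$
F_0=(\bar N-N)\bar g_t,\qquad F_1=\partial_tF_0-N_te_1,\qquad F_2=\partial_t^2F_0-2N_te_2-N_{tt}e_1 .
$$
Because $\omega$ is independent of time, none of its derivatives appears. The chain rule gives $|N_t|\le C$, $|N_{tt}|\le C(1+|e_2|)$ and $|\partial_t^k(N-\bar N)|\le C(\mathbf 1_\ell+\sum_{n\le k}|e_n|)$. Therefore
$$
|F_k|\le C\Big(\mathbf 1_\ell+\sum_{n\le k}|e_n|\Big). \tag{17}
$$

All three $e_k$ vanish at $t=0$. Near $[-\ell,\ell]$, the initial value of $g$ is constant, so (5) makes the first two time derivatives of both $g$ and $\bar g$ zero. Elsewhere the two functions have the same equation and the same data.

Let $l_n$ be unit left eigenvectors of $N$. The matrices $P_n=l_n^{\mathsf T}l_n$ depend smoothly on the state and satisfy $P_nN=\nu_nP_n$. Their sum is positive definite. Define
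$$
\psi(m)=\frac1{2\ell}\int_{-\infty}^m\mathbf 1_\ell,\qquad S=\sum_{n=1}^3\big(2\operatorname{sgn}\nu_n-\psi\big)P_n .
$$
Since $0\le\psi\le1$, the matrix $SN=\sum_n(2-\psi\operatorname{sgn}\nu_n)|\nu_n|P_n$ is symmetric and uniformly positive definite. Its time derivative is bounded.

On $K$, let $\sum_nP_n\ge c_K\,\mathrm{Id}$ and $\sum_n\|\partial_\omega P_n\|\le C_K$. Then
$$
S_m\le\Big[\frac{\mathbf 1_\ell}{\ell}\Big(-\frac{c_K}2+3C_K\|\chi'\|_\infty|s|\Big)+C\Big]\mathrm{Id}.
$$
Choose $s_K$ so that $3C_K\|\chi'\|_\infty s_K\le c_K/2$ for both classes. This gives $S_m\le C\,\mathrm{Id}$.

Consider the Lyapunov functional $\mathcal V=\sum_{k=0}^2\int e_k^{\mathsf T}SNe_k\,dm$. Using (16), integration by parts and (17), we obtain
$$
\dot{\mathcal V}=\sum_{k=0}^2\int\Big(e_k^{\mathsf T}\big((SN)_t+S_m\big)e_k+2e_k^{\mathsf T}SF_k\Big)dm\le C(\mathcal V+\ell).
$$
Since $\mathcal V(0)=0$, it follows that $\mathcal V\le C\ell$. Equation (16) then bounds $\partial_me_0$ and $\partial_me_1$ in $L^2$ by $C\sqrt\ell$. The Sobolev inequality gives
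$$
\|e_0\|_\infty+\|e_1\|_\infty\le C\sqrt\ell .
$$
For small $\ell$, this is less than $\delta/2$. By continuity and the continuation criterion, the solution and the estimate extend to $[0,T]$. ∎

### B. Nested platoons

Let $\mathcal R$ be the set of $r\in(0,\infty)^2$ such that $\Delta>0$ on the closed interval between $\phi^\star$ and $r_{\rm h}+r_{\rm a}$. This set is open and convex.

Fix a bounded open convex set $O\ni r^\star$ with $\overline O\subset\mathcal R$, and a compact $K\subset\Omega$ whose interior contains $\overline O\times\{0\}$. Define
$$
\mathcal T=O\times(-\varepsilon,\varepsilon)^2,\qquad \mathcal S_i=G_i(\mathcal T)\times(-\varepsilon,\varepsilon),
$$
where $\mathcal S_i$ is written in the chart of class $i$. Take $\varepsilon$ so small that $2\varepsilon\le s_K$ and $\mathcal T,\mathcal S_i\subset\operatorname{int}K$. Each $\mathcal S_i$ is open and contains $\mathcal T$. Set $T=3/D^\star$, $\xi_{\rm h}=-1$ and $\xi_{\rm a}=1$.

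**Definition 5.** A state $z\in\mathcal T$ is *realized* if the homogeneous system has a regular solution on $[0,T]$ with the following properties.

1. Its initial value equals $u^\star$ outside a compact subset of $(-2,0)\cup(0,2)$. For $x<0$ it satisfies $G_{\rm h}=G_{\rm h}(u^\star)$ and $|w_{\rm h}|<\varepsilon$. For $x>0$ it satisfies $G_{\rm a}=G_{\rm a}(u^\star)$ and $|w_{\rm a}|<\varepsilon$.
2. For each $i$, the state lies in $\mathcal S_i$ along the path of the class-$i$ vehicle that starts at $\xi_i$.
3. These two vehicles meet at a time $t_0\in(0,T)$, and the state at the meeting point is $z$.

The constant solution realizes $u^\star$, with $t_0=2/D^\star$. Property 1 implies
$$
\|u(\cdot,0)-u^\star\|_\infty\le C\varepsilon, \tag{18}
$$
where $C$ is independent of $\varepsilon$ and $z$.

**Lemma 6.** *Let $\mathcal Z$ be the closure in $\mathcal T$ of the set of realized states. If $z\in\mathcal Z$ and the arc $\{\Phi^i_{\vartheta s}(z):0\le\vartheta\le1\}$ lies in $\mathcal T$, then $\Phi^i_s(z)\in\mathcal Z$.*

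*Proof.* Arcs starting near $z$ also lie in $\mathcal T$, so we may assume that $z$ is realized. Write a realizing solution as $(\bar g,\bar\omega)$, with the label $m=0$ at $\xi_i$.

By property 1, $\bar g(\cdot,0)$ is constant near $m=0$. We also have $\bar\omega(0)=w_i(z)$ and $|s|<2\varepsilon$. Property 2 therefore gives $(\bar g(0,t),\bar\omega(0)+\vartheta s)\in\mathcal S_i$, and Lemma 4 applies. We check the three properties for the new solution as $\ell\to0$.

The initial value changes only for $|m|\le\ell$. There $G_i$ is unchanged, and $|w_i|<\varepsilon$ for small $\ell$. By (6), initial positions move by $O(\ell)$. Hence property 1 persists.

Along $m=0$, the state converges uniformly to $(\bar g(0,t),\bar\omega(0)+s)$. These states form a compact subset of $\mathcal S_i$, which gives property 2 for class $i$.

Let $m^\ell(t)$ and $\bar m(t)$ describe the class-$j$ vehicle starting at $\xi_j$ in the new and old solutions. Their initial values differ by $O(\ell)$, and each solves $\dot m=r_i(v_j-v_i)$. This velocity has a fixed sign and is bounded away from zero, so the vehicle spends a time $O(\ell)$ in $|m|\le\ell$. Outside that layer, the two velocity fields differ by $O(\sqrt\ell)$. Gronwall's inequality, with the Lipschitz constant of the old field, gives $m^\ell\to\bar m$ uniformly.

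The state seen by this vehicle is thus
$$
\Big(\bar g(\bar m(t),t),\ \bar\omega(\bar m(t))+s\chi\big(m^\ell(t)/\ell\big)\Big)+o(1), \tag{19}
$$
uniformly in $t$. Outside the layer, (19) is close to the old states, which form a compact subset of $\mathcal S_j$. Inside the layer, $t\to t_0$, so (19) is close to the given arc in $\mathcal T\subset\mathcal S_j$. This gives property 2 for class $j$.

Finally, $m^\ell$ vanishes at a time tending to $t_0$, and the state there tends to $\Phi_s^i(z)$. Hence $\Phi^i_s(z)$ is a limit of realized states. ∎

We say that the fundamental diagrams are *parallel lines* if
$$
\gamma_{\rm h}=\gamma_{\rm a}=1\quad\text{and}\quad c_{\rm h}=c_{\rm a}. \tag{20}
$$

**Lemma 7.** *If $\gamma_{\rm h}\ne\gamma_{\rm a}$, then $Y_{\rm h}$, $Y_{\rm a}$ and their iterated brackets span $\mathbb R^4$ at every point of $\Omega$. If $\gamma_{\rm h}=\gamma_{\rm a}=\gamma$ and (20) fails, they span at every point the tangent space of the level set of*
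$$
\mathcal I=\phi^\gamma-w_{\rm h}/c_{\rm h}-w_{\rm a}/c_{\rm a}.
$$

*Proof.* We may replace $Y_i$ by $Z_i=p_i'(\phi)Y_i$. Use the coordinates $(\phi,v_i,w_j,J)$, where $J=r_j(v_j-v_i)$. Then $Z_i=\partial_\phi$.

The field $Z_j$ satisfies $Z_j\phi=1$ and preserves $v_j$, $w_i$ and $r_i(v_j-v_i)$. Since $J=\phi(v_j-v_i)-r_i(v_j-v_i)$, we find
$$
Z_j-Z_i=-p_i'\,\partial_{v_i}+p_j'\,\partial_{w_j}+\big(A-p_j+\phi p_i'\big)\partial_J,\qquad A=V_j+w_j-v_i .
$$
Each bracket with $Z_i$ differentiates the three coefficients in $\phi$. They are analytic on $(0,\infty)$. Hence, at any point, $Z_j-Z_i$ and these brackets span a space of the same dimension as the span of the functions
$$
\phi^{\gamma_i-1},\qquad \phi^{\gamma_j-1},\qquad A-c_j\phi^{\gamma_j}+\gamma_ic_i\phi^{\gamma_i}, \tag{21}
$$
with $A$ held fixed.

If the exponents differ, the first two functions are independent, and the third grows faster than both as $\phi\to\infty$. Adding $Z_i$ gives rank four.

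If the exponents agree and (20) fails, choose $i$ with $\gamma c_i\ne c_j$. This is possible because $\gamma c_{\rm h}=c_{\rm a}$ and $\gamma c_{\rm a}=c_{\rm h}$ together imply (20). The functions (21) then span a plane, so the rank is at least three. The flow $\Phi_s^i$ adds $s$ to $w_i$ and $s/c_i$ to $\phi^\gamma$. Both flows therefore preserve $\mathcal I$, and the rank is exactly three. ∎

### C. Classification of the fundamental diagrams

**Definition 8.** A pair $r^\dagger\in\mathcal R$ is *reachable from small data* if, for every $\delta>0$ and $x_0\in\mathbb R$, system (2) has a regular solution on some interval $[0,t_1]$, with $t_1\le\delta$, such that

- $\|u(\cdot,0)-u^\star\|_\infty\le\delta$;
- $u(x,t)=u^\star$ whenever $|x-x_0|\ge\delta$;
- $|u(x_1,t_1)-(r^\dagger,0)|\le\delta$ at some point $x_1$.

**Theorem 9.** *Consider (1)–(2) at an equilibrium as in Section II, with any relaxation times.*

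*(a) If $\gamma_{\rm h}\ne\gamma_{\rm a}$, every $r^\dagger\in\mathcal R$ is reachable from small data.*

*(b) If $\gamma_{\rm h}=\gamma_{\rm a}$ and (20) fails, every positive pair with $r^\dagger_{\rm h}+r^\dagger_{\rm a}=\phi^\star$ is reachable from small data.*

*(c) If (20) holds, there are $M,\delta_1>0$ such that every regular solution with $\|u(\cdot,0)-u^\star\|_\infty\le\delta_1$ satisfies*
$$
\|u(\cdot,t)-u^\star\|_\infty\le M\|u(\cdot,0)-u^\star\|_\infty \tag{22}
$$
*for as long as it exists.*

*Proof.* For (a) and (b) we use the Chow–Rashevskii theorem [21]. It states that if smooth vector fields and their iterated brackets span every tangent space of a connected manifold, then any two points are joined by finitely many integral arcs of the fields, traversed forward or backward.

Choose $O$ to contain $r^\dagger$. In case (a), apply the theorem to $\mathcal T$. In case (b), apply it to the component of $\mathcal T\cap\{\mathcal I=\mathcal I(u^\star)\}$ containing $u^\star$. That component contains the segment from $u^\star$ to $(r^\dagger,0)$. Lemmas 6 and 7 give $(r^\dagger,0)\in\mathcal Z$.

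Take $\varepsilon$ small in (18). We obtain a regular solution of the homogeneous system on $[0,T]$ that starts within $\delta$ of $u^\star$ and comes within $\delta/2$ of $(r^\dagger,0)$ at some point.

Keep its initial value, and let $u^\alpha$ solve the system with sources $-\alpha w_i/\tau_i$. For small $\alpha>0$, this solution is regular on $[0,T]$ and differs from the homogeneous one by at most $\delta/2$. Then
$$
u(x,t)=u^\alpha\Big(\frac{x-x_0}{\alpha},\frac t\alpha\Big)
$$
solves (2) on $[0,\alpha T]$. Its deviation from $u^\star$ is supported within $O(\alpha)$ of $x_0$. Taking $\alpha$ small proves (a) and (b).

For (c), write $c=c_{\rm h}=c_{\rm a}$ and $y_i=V_i+w_i$, so that $v_i=y_i-c\phi$. Define
$$
F(\mu)=1-\sum_i\frac{cr_i}{y_i-\mu}=\frac{(\mu-\mu_3)(\mu-\mu_4)}{(\mu-y_{\rm h})(\mu-y_{\rm a})}.
$$
By (3), its zeros are $\mu_k=\lambda_k+c\phi$. They are simple and depend smoothly on $u\in\Omega$. Conversely, $cr_i$ is the residue of $F$ at $y_i$, so $r$ is a smooth function of $(\mu_3,\mu_4,w)$.

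Fix $\mu\ne y_{\rm h},y_{\rm a}$. Using (2) and $v_i=(y_i-\mu)+(\mu-c\phi)$, we get
$$
F_t+\big((\mu-c\phi)F\big)_x=-\sum_i\pi_i\frac{w_i}{\tau_i},\qquad \pi_i=\frac{cr_i}{(y_i-\mu)^2}.
$$
Since $F_\mu=-\sum_i\pi_i$, evaluation at $\mu=\mu_k$ gives
$$
(\partial_t+\lambda_k\partial_x)\mu_k=-\frac{\sum_i\pi_iw_i/\tau_i}{\sum_i\pi_i}.
$$
By (2), $\|w_i(\cdot,t)\|_\infty\le e^{-t/\tau_i}\|w_i(\cdot,0)\|_\infty$. Integrating along characteristics yields
$$
\|\mu_k(\cdot,t)-\mu_k^\star\|_\infty\le\|\mu_k(\cdot,0)-\mu_k^\star\|_\infty+\sum_i\|w_i(\cdot,0)\|_\infty .
$$
Returning to the variables $(r,w)$ proves (22). ∎

For $x_0=L/2$ and $\delta<L/2$, the solutions in (a) and (b) satisfy the boundary conditions of [5] with $U=0$. To cover other inputs, we need boundary signals to travel at finite speed.

Call a class of solutions on $[0,L]$ *local* if there are $\delta_2,\bar v>0$ with the following property. Any member that stays within $\delta_2$ of $u^\star$ agrees, on $\{\bar vt<x<L-\bar vt\}$, with any regular solution having the same data on $[0,L]$, while both exist. Lipschitz solutions form a local class by the classical uniqueness theorem. For discontinuous solutions, locality is an assumption on the solution concept.

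**Corollary 10.** *If (20) fails, then in any local class of solutions, no boundary controller makes $u^\star$ Lyapunov stable in the sup norm.*

*Proof.* Fix a reachable $r^\dagger\ne r^\star$, and let $\delta\to0$ in Definition 8 with $x_0=L/2$. For small $\delta$, the point $(x_1,t_1)$ lies in the triangle above. Under a stabilizing controller, the closed-loop solution would stay within $\delta_2$ of $u^\star$. It would then agree with the constructed solution near that point. Its deviation there would tend to $|r^\dagger-r^\star|>0$, which contradicts stability. ∎

## V. Numerical Example

We take the exponents and maximum occupancies of [5], with the maximum speeds of [4]. In km/h,
$$
V_{e,\rm h}=80\big(1-(\phi/0.9)^{5/2}\big),\qquad V_{e,\rm a}=60\big(1-(\phi/0.85)^2\big),\qquad \phi^\star=0.75 . \tag{23}
$$
The equilibrium speeds are about $29.28$ and $13.29$, close to the values $29.16$ and $13.32$ in [5].

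Let $\theta=r^\star_{\rm a}/\phi^\star$ be the AV share of the occupied area. For vehicles of length $l$ metres, the first simulation of [5] has $\theta=(l+16)/(3l+26)$. This is below $0.6$ whenever $l>0.5$.

**Proposition 11.** *For (23) and $0<\theta\le0.6$, the offset $b=15\theta$ km/h is blocking.*

*Proof.* We have $b\le9$ and
$$
83.04<c_{\rm a}<83.05,\qquad 104.10<c_{\rm h}<104.11,\qquad 15.99<D^\star<16,\qquad v_{\rm a}^\star=0.16\,c_{\rm a}.
$$
The variable $z=\phi^2=(60+b-v)/c_{\rm a}$ is affine in $v$. By (8), $C_b(v)=\max\{Q(z),0\}$ with
$$
Q(z)=(20-b)z^{1/2}+c_{\rm a}z^{3/2}-c_{\rm h}z^{7/4}.
$$
This function is concave. Indeed, with $y=z^{1/4}$,
$$
4z^{3/2}Q''=-(20-b)+3c_{\rm a}y^4-\tfrac{21}4c_{\rm h}y^5\le-11+250y^4(1-2y)\le-11+1.28 .
$$

The speed $v=v_{\rm a}^\star$ corresponds to $z_b=\phi_b^2=0.75^2+b/c_{\rm a}$. Thus $\phi_b<0.82$, and
$$
\phi_b-\phi^\star=\frac{b}{c_{\rm a}(\phi_b+\phi^\star)}>\frac b{131}.
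$$
The function $H(\phi)=\phi(V_{e,\rm h}(\phi)-v_{\rm a}^\star)$ is concave, and $H'(\phi^\star)=D^\star-\frac52p_{\rm h}(\phi^\star)<-110$. Since $\phi^\star D^\star<12$,
$$
Q(z_b)=H(\phi_b)<\phi^\star D^\star-\frac{110\cdot15}{131}\,\theta<(1-\theta)\phi^\star D^\star=r_{\rm h}^\star D^\star .
$$

Choose $\kappa=-Q'(z_b)/c_{\rm a}$. By concavity, the right side of (9) exceeds $Q(z)$ on the whole interval. It remains to show that this affine function is positive at both endpoints.

At $v=60+b$, this follows from $Q(0)=0$. At $v=0$, concavity gives
$$
Q'(z_b)\ge Q'(0.82^2)\ge\frac{11}{1.64}+\frac32c_{\rm a}(0.82)-\frac74c_{\rm h}(0.82)^{3/2}>-27 .
$$
Hence $\kappa v_{\rm a}^\star<27\cdot0.16=4.32$, whereas $r_{\rm h}^\star D^\star\ge0.3D^\star>4.79$. ∎

When AV take up five percent of the occupied area, an offset of $0.75$ km/h therefore already excludes an $L^2$ stability estimate in the class of Definition 1.

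The factor $15$ is close to the best one for this mechanism. At $v=v_{\rm a}^\star$, condition (9) requires $H(\phi_b)<r_{\rm h}^\star D^\star$. Equality occurs at $b\approx13.5\,\theta$ as $\theta\to0$. For smaller offsets, $\Phi_b^{\rm a}(u^\star)$ lies in $\Omega$, and the homogeneous system carries a platoon of offset $b$ as an exact travelling wave.

For Theorem 9, note that $\Delta$ first increases and then decreases, with $\Delta(0)=20$ and $\Delta(0.9)>7.2$. Thus $\mathcal R$ contains every positive pair with $\phi\le0.9$. Choose a target with $\phi=0.9$. Part (a) gives arbitrarily small smooth perturbations for which, at one point, the HV speed is arbitrarily close to zero and the AV speed is below $-7$ km/h. By continuity, some AV stops and then moves backward, while the solution is still smooth and both boundaries remain at equilibrium.

## VI. Conclusions

The stability theory for linearized mixed-autonomy traffic meets two limits in the nonlinear model, and a better triggering rule removes neither. A short platoon with a blocking offset excludes $L^2$ stability among renormalized weak solutions with nonnegative, uniformly bounded speeds. Nested platoons exclude sup-norm stability in every local solution class, unless the power-law fundamental diagrams are parallel lines.

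Both constructions use scales far below a vehicle length. They restrict what can be proved for the PDE model and are not predictions for a real road. Their data are not small in $H^2$ or in total variation, so they are consistent with [8], [9], [12].

Two questions are left open: whether $L^2$ stabilization is possible for amplitudes below all blocking offsets, and whether further states are reachable in Theorem 9(b).
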